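\documentclass[10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\T}{\mathcal{T}^*}
\newcommand{\K}{\mathcal{K}}
\newcommand{\vs}{v^*_\Delta}

\begin{document}

\title{A short convergence analysis of optimistic planning with hybrid
inputs and dwell-time constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the guarantees of Lal,
Mor\u{a}rescu, Daafouz and Bu\c{s}oniu for OPHIS$\Delta$ and
SOPHIS$\Delta$, two planners for systems with a bounded scalar input and
$p+1$ modes subject to a dwell time $\Delta$. The assumptions are theirs:
bounded discounted rewards, and Lipschitz rewards and dynamics with
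$\gamma L_f<1$. One invariant of the splitting rule drives the proofs of
both the range of the branching factor $\K$ and the four convergence
rates, which we obtain with larger exponents. For a split factor
$M\geq2$, the range is $1\leq\K\leq\max(\Delta(p+1),M^\Delta)$. The
original statement has a further exponent $1/\Delta$, which we show to be
a normalization error. If the Lipschitz constant of the rewards is
positive, the upper end improves to the sharp value $M^\Delta$, and no
counting of dwell-time sequences is needed.
\end{abstract}

\section{Introduction}\label{sec:intro}
We study discounted optimal control of nonlinear systems driven by a
scalar continuous action and a discrete mode, where two switches of the
mode must be at least $\Delta$ steps apart. For Lipschitz dynamics and
rewards (Assumption~\ref{ass} below), Lal et al.~\cite{dwell} introduced
the optimistic planning algorithms OPHIS$\Delta$ and SOPHIS$\Delta$.
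Their main result has two parts: a range for the branching factor $\K$ of
the near-optimal tree \cite[Thm.~4]{dwell}, and four convergence rates
expressed through $\K$. For the first part, they rearrange the tree and
import a count of dwell-time sequences from \cite{switches}. For the
second, they import Theorems 11 and 13 of \cite{hybrid}, one for each
algorithm.

Our main contribution (C1) is a proof of both parts that imports nothing.
The splitting rule amounts to comparing the number of splits of each step
with a fixed sequence of integer thresholds. Consequently, that number is
always trapped between two consecutive thresholds. Summing over the steps
gives the horizon at every depth of the tree, and the diameter follows as
well. In particular, when the Lipschitz constant $L_\rho$ of the rewards
is positive, only $O(\sqrt H)$ of the first $H$ levels are discrete
splits. They cannot affect an exponential growth rate, so the dwell-time
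sequences need not be counted. A direct count is used only in the
degenerate case $L_\rho=0$.

The argument also sharpens the results (C2). For $L_\rho>0$, the largest
possible branching factor is exactly $M^\Delta$, where $M\geq2$ is the
number of pieces in a continuous split. All four rates hold with larger
exponents than in \cite{dwell}.

Finally (C3), we clarify two points in the original statements. Theorem~4
of \cite{dwell} is printed with the upper end
$\max(\Delta(p+1),M^\Delta)^{1/\Delta}$. This bounds $\K^{1/\Delta}$,
and we prove it in that form; for $\K$ itself it is false in general.
Also, the two rates for $\K=1$ assume a bounded number of near-optimal
nodes per depth. We prove them under that hypothesis, but show that it
can hold only if $L_\rho=0$.

Several ingredients come from earlier work. Lemma~\ref{lem:lip} is the
Lipschitz estimate of \cite{hybrid}. Lemma~\ref{lem:progress} is the
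usual counting argument of optimistic planning and optimization
\cite{hren,munos}, arranged to cover both algorithms at once. Diameter
bounds of the form $\gamma^{c\sqrt H}$, obtained by studying the number
of splits per step, go back to \cite{opc} for continuous inputs and
underlie the rates of \cite{hybrid}. The count for $L_\rho=0$ is a version
of the one in \cite{switches}. What we add is the threshold invariant
\eqref{eq:inv} and its use for both the size of the tree and the rates.
All our comparisons of rates are with the statements in \cite{dwell}.

Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:algos}
recalls the algorithms. Section~\ref{sec:analysis} contains the proofs,
Section~\ref{sec:ex} treats the two points in (C3), and
Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}
Fix an initial state $x_0$ of the system
\[
x_{k+1}=f(x_k,u_k),\qquad u_k=(c_k,d_k)\in[0,1]\times\{0,\dots,p\}.
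\]
A \emph{switch} is a step $k\geq1$ with $d_k\neq d_{k-1}$. A finite or
infinite input sequence is \emph{admissible} if any two of its switches
are at least $\Delta$ steps apart. For a reward function $\rho$ and a
discount factor $\gamma\in(0,1)$, write
\[
v_D(\mathbf u)=\sum_{k=0}^{D-1}\gamma^k\rho(x_k,u_k),\qquad
v(\mathbf u)=v_\infty(\mathbf u).
\]
Let $\vs$ be the supremum of $v$ over admissible infinite sequences. The
hypotheses of \cite{dwell} are in force throughout.

\begin{assumption}\label{ass}
(i) Rewards lie in $[0,1]$. (ii) For every mode $d$, the maps
$f(\cdot,(\cdot,d))$ and $\rho(\cdot,(\cdot,d))$ are Lipschitz, with
constants $L_f$ and $L_\rho$, for the distance $\|x-x'\|+|c-c'|$.
(iii) $\gamma L_f<1$.
\end{assumption}

Put $G_j=\sum_{l=0}^{j-1}(\gamma L_f)^l$. This sequence is nondecreasing,
with $G_0=0$ and $1\leq G_j\leq1/(1-\gamma L_f)$ for $j\geq1$.

\begin{lemma}\label{lem:lip}
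If $\mathbf u$ and $\mathbf u'$ have the same first $D$ modes, then
\[
|v_D(\mathbf u)-v_D(\mathbf u')|\leq
L_\rho\sum_{k=0}^{D-1}|c_k-c'_k|\gamma^kG_{D-k}.
\]
\end{lemma}
\begin{proof}
Let $e_k=\|x_k-x'_k\|+|c_k-c'_k|$. Then $e_0=|c_0-c'_0|$ and
$e_k\leq L_fe_{k-1}+|c_k-c'_k|$ for $0<k<D$, so
$e_k\leq\sum_{j\leq k}L_f^{k-j}|c_j-c'_j|$. Insert this into the bound
$L_\rho\sum_{k<D}\gamma^ke_k$ and exchange the sums.
\end{proof}

\section{The (S)OPHIS$\Delta$ algorithms}\label{sec:algos}
The two algorithms of \cite{dwell} explore the same infinite tree, which
depends on an integer $M\geq2$. A node $i$ has a horizon $D$, an
admissible list of modes $d_0,\dots,d_{D-1}$, and, for each $k<D$, an
interval of length $M^{-s_k}$ for $c_k$. Here $s_k$ is the number of
times step $k$ has been split. The node represents the set $\mathbb S_i$
of admissible infinite sequences that agree with these data. The root has
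$D=0$.

The sample value $v(i)$ is $v_D$ evaluated with the modes of $i$ and the
centers of its intervals. Holding the last mode forever extends these
inputs to an admissible sequence of value at least $v(i)$. The diameter
of $i$ is
\begin{equation}\label{eq:diam}
\delta(i)=\sum_{k<D}\lambda_k+\frac{\gamma^D}{1-\gamma},\quad
\lambda_k=L_\rho M^{-s_k}\gamma^kG_{D-k}.
\end{equation}
Lemma~\ref{lem:lip} and Assumption~\ref{ass}(i) give
\begin{equation}\label{eq:B}
v(\mathbf u)\leq B(i):=v(i)+\delta(i)\qquad
\text{for all }\mathbf u\in\mathbb S_i.
\end{equation}
A \emph{leaf} is a node that has been created but not yet split. Starting
from the root, the algorithms repeat the following stages.

\smallskip\noindent\textit{(a) Set selection:} An iteration of
OPHIS$\Delta$ splits one leaf with the largest $B$. An iteration of
SOPHIS$\Delta$ sweeps the depths $h<H_{\max}$ in increasing order, and at
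each depth that has leaves, it splits one with the largest $v$.
SOPHIS$\Delta$ stops if these depths have no leaves left.

\smallskip\noindent\textit{(b) Step and split type selection:} If
$\lambda_k\leq\gamma^D/(1-\gamma)$ for all $k<D$, the split is discrete.
Otherwise it is continuous, along a step with the largest $\lambda_k$,
with ties resolved by a fixed order on the steps.\footnote{In
\cite{dwell} the chosen step is also capped at the first step that has
never been split. The cap has no effect, because for $L_\rho>0$ the
$\lambda_k$ strictly decrease along the steps with $s_k=0$.}

\smallskip\noindent\textit{(c) Performing a split:} A continuous split
along $k$ cuts that interval into $M$ equal parts, one per child, so $s_k$
grows by one. A discrete split has one child for each mode $d_D$ that
keeps the list admissible. There are between $1$ and $p+1$ such children,
each with horizon $D+1$ and $s_D=0$. In both cases the sets of the
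children cover the set of the parent.

\smallskip
The budget $n$ counts evaluations of $(f,\rho)$. A discrete split extends
a stored trajectory by one step per child and costs at most $p+1$. A
continuous split costs at most $MD$. The output $i^*$ maximizes $v(i)$
over all nodes created.

Rule (b) depends only on $D$ and the $s_k$. By induction, all nodes at
depth $H$ share these numbers, and so have a common horizon $D_H$ and
diameter $\delta_H$. Each split increases either $D$ or one $s_k$ by one,
so
\begin{equation}\label{eq:depth}
H=D_H+\sum_{k<D_H}s_k.
\end{equation}

\section{Analysis}\label{sec:analysis}
We first determine the shape of the nodes, and then derive the range of
the branching factor and the convergence rates. Constants in $O(\cdot)$
may depend on the problem and on fixed parameters, but not on the step,
horizon, depth or budget. Let
\[
\tau=\frac{\log M}{\log(1/\gamma)},\qquad\text{so that }
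M^{-1/\tau}=\gamma.
\]

The near-optimal nodes at depth $H$ of the infinite tree form the set
\[
\T_H=\{i\text{ at depth }H\mid v(i)+\delta_H\geq\vs\}.
\]
Every set is covered by its finitely many children. Hence there is a path
$i_0,i_1,\dots$ from the root along which the supremum of $v$ over
$\mathbb S_{i_H}$ stays equal to $\vs$. By \eqref{eq:B},
\begin{equation}\label{eq:path}
i_H\in\T_H\qquad\text{for every }H.
\end{equation}

\begin{definition}\label{def:K}
A number $\kappa>0$ is a growth bound if, for some $\mathcal C\geq1$, we
have $|\T_H|\leq\mathcal C\kappa^{H/\Delta}$ for all $H$. The branching
factor $\K$ is the infimum of the growth bounds.
\end{definition}
In \cite{dwell}, $\K$ is the smallest growth bound. The two definitions
agree whenever a smallest one exists.

\begin{lemma}\label{lem:shape}
If $L_\rho>0$, then for $H\geq1$,
\[
D_H=\sqrt{2\tau H}+O(1),\qquad
\delta_H=O\big(\sqrt H\,\gamma^{\sqrt{2\tau H}}\big).
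\]
\end{lemma}
\begin{proof}
Let $t_j$ be the least nonnegative integer such that
\[
M^{t_j}\geq(1-\gamma)L_\rho\gamma^{-j}G_j.
\]
These thresholds are nondecreasing, with $t_0=0$ and $t_j=j/\tau+O(1)$.
By \eqref{eq:diam}, $\lambda_k>\gamma^D/(1-\gamma)$ if and only if
$s_k<t_{D-k}$. We claim that every node satisfies
\begin{equation}\label{eq:inv}
t_{D-k-1}\leq s_k\leq t_{D-k}\qquad\text{for all }k<D.
\end{equation}
At the root there is nothing to check. A continuous split adds one to an
$s_k$ that is strictly below its upper bound. A discrete split occurs only
when every $s_k$ equals its upper bound, which then becomes its lower
bound, and the new step starts at $0=t_0$. This proves \eqref{eq:inv}.

Thus $s_k=(D-k)/\tau+O(1)$. In \eqref{eq:depth}, this gives
$2\tau H=D^2+O(D)$, so $D=\sqrt{2\tau H}+O(1)$. In \eqref{eq:diam}, it
gives $\lambda_k=O(\gamma^D)$, so $\delta_H=O(D\gamma^D)$.
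\end{proof}

\begin{theorem}\label{thm:K}
Under Assumption~\ref{ass} and for $M\geq2$,
\begin{equation}\label{eq:range}
1\leq\K\leq\max(\Delta(p+1),M^\Delta).
\end{equation}
If $L_\rho>0$, then $\K\leq M^\Delta$, with equality when all rewards
obtainable from $x_0$ are the same.
\end{theorem}
\begin{proof}
By \eqref{eq:path}, $\K\geq1$. Let $L_\rho>0$. The whole tree has between
$M^{H-D_H}$ and $(p+1)^{D_H}M^{H-D_H}$ nodes at depth $H$. Both numbers
are $M^{H+O(\sqrt H)}$ by Lemma~\ref{lem:shape}, so $\K\leq M^\Delta$. If
all rewards are the same, every admissible sequence is optimal. Then
every node is near-optimal by \eqref{eq:B}, and $\K=M^\Delta$.

If $L_\rho=0$, all splits are discrete, and a node at depth $H$ is an
admissible list of $H$ modes. A block of $\Delta$ consecutive steps
contains at most one switch, so given the preceding mode, it can be filled
in at most $1+p\Delta$ ways. Hence
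$|\T_H|\leq(p+1)(1+p\Delta)^{\lceil H/\Delta\rceil}$ and
$\K\leq1+p\Delta\leq\Delta(p+1)$.
\end{proof}

To pass from the size of the tree to rates, we bound the number of
iterations needed to reach a given depth.

\begin{lemma}\label{lem:progress}
Let $H\geq1$, with $H\leq H_{\max}$ for SOPHIS$\Delta$. Budget permitting,
either algorithm creates a node of $\T_H$ within $N_H=\sum_{h<H}|\T_h|$
iterations, and from then on $\vs-v(i^*)\leq\delta_H$. Until then,
OPHIS$\Delta$ splits only at depths less than $H$.
\end{lemma}
\begin{proof}
Consider an iteration that starts before any node of $\T_H$ has been
created. Then some $i_h$ with $h<H$ is a leaf.

At depth $h$, SOPHIS$\Delta$ splits a node of value at least $v(i_h)$,
which therefore lies in $\T_h$. OPHIS$\Delta$ splits a node with
$B\geq B(i_h)\geq\vs$, which is near-optimal. The same was true at all
earlier iterations, so OPHIS$\Delta$ has not split, and is not splitting,
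a node at depth $H$. Its chosen node thus has depth less than $H$.

In both cases the iteration splits one of the $N_H$ nodes of
$\bigcup_{h<H}\T_h$, so there are at most $N_H$ such iterations. Once a
node $i\in\T_H$ exists, $v(i^*)\geq v(i)\geq\vs-\delta_H$.
\end{proof}

Below, $\tilde O(g)$ stands for $O(|\log g|^b g)$ with some $b>0$; the
proof gives $b=1$.

\begin{theorem}\label{thm:rates}
Under Assumption~\ref{ass} and for $M\geq2$, let $\kappa$ be any growth
bound. For large $n$, we have $\vs-v(i^*)=\tilde O(\gamma^{E(n)})$, with
the following exponents.

\smallskip\noindent Convergence rate for OPHIS$\Delta$:\\
a) if $\kappa>1$, then $E(n)=\sqrt{2\tau\Delta\log n/\log\kappa}$;\\
b) if $\kappa=1$, then $E(n)=\sqrt{2\tau a}\,n^{1/3}$ for some $a>0$.

\smallskip\noindent Convergence rate for SOPHIS$\Delta$:\\
a) if $\kappa>1$ and $H_{\max}=n^\epsilon$ with $\epsilon\in(0,2/3)$, then
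\[
E(n)=\sqrt{\tau(2-3\epsilon)\Delta\log n/\log\kappa}\,;
\]
b) if $\kappa=1$ and $H_{\max}=n^{1/3}$, then
$E(n)=\sqrt{2\tau}\,n^{1/6}$.
\end{theorem}
\begin{proof}
We have $\delta_H=O(\sqrt H\gamma^{\sqrt{2\tau H}})$, and a split at depth
less than $H$ costs $O(\sqrt H)$. For $L_\rho>0$, both facts follow from
Lemma~\ref{lem:shape}. For $L_\rho=0$, they hold because
$\delta_H=\gamma^H/(1-\gamma)$ and every split costs at most $p+1$.

The iterations in Lemma~\ref{lem:progress} therefore cost $O(N_H\sqrt H)$
in total for OPHIS$\Delta$, and $O(N_HH_{\max}^{3/2})$ for
SOPHIS$\Delta$. With $m=\kappa^{1/\Delta}$, we have $N_H=O(m^H)$ if
$\kappa>1$, and $N_H=O(H)$ if $\kappa=1$. Choose $H$ as follows.
\begin{center}
\small\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}lll@{}}
\hline
Case & $H$ & Total cost\\ \hline
OPHIS$\Delta$ a) & $\lfloor\log_m(n/\log n)\rfloor$
 & $O(n/\sqrt{\log n})$\\
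OPHIS$\Delta$ b) & $\lfloor an^{2/3}\rfloor$ & $O(a^{3/2}n)$\\
SOPHIS$\Delta$ a) & $\lfloor\log_m(n^{1-3\epsilon/2}/\log n)\rfloor$
 & $O(n/\log n)$\\
SOPHIS$\Delta$ b) & $\lfloor n^{1/3}\rfloor$ & $O(n^{5/6})$\\ \hline
\end{tabular}
\end{center}
The implied constant in the second row is independent of $a$. For a small
fixed $a$ and large $n$, each cost is below $n$, and $H\leq H_{\max}$ in
the last two rows. So $\vs-v(i^*)\leq\delta_H$, and in every row
$\sqrt{2\tau H}=E(n)+O(1)$.
\end{proof}

To recover the rates of \cite{dwell}, where $\K$ is itself a growth bound,
take $\kappa=\K$. Put $\tau^*=\lceil\tau\rceil$, $Z=\max(M,p+1)$ and
\[
\theta=\tau\cdot\frac{\tau}{\tau^*}\cdot\frac{\tau^*-1}{\tau^*}<\tau.
\]
In the order of Theorem~\ref{thm:rates}, and with $\epsilon<1/2$, the four
exponents stated there are
\begin{gather*}
\sqrt{\frac{2\theta\Delta\log n}{\log\K}},\qquad
n^{1/4}\sqrt{\frac{2\theta}{Z\mathcal C}},\\
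\sqrt{\frac{\theta(1-2\epsilon)\Delta\log n}{\log\K}},\qquad
n^{1/6}\sqrt{2\theta\min\Big\{\frac1{\mathcal CZ},1\Big\}}.
\end{gather*}
For large $n$, each is at most $\sqrt{\theta/\tau}<1$ times the
corresponding $E(n)$, so all four rates follow. Thanks to this margin, the
two rates a) of \cite{dwell} also hold when the infimum $\K>1$ is not
attained: take $\kappa$ slightly above $\K$.

\section{Examples and limiting cases}\label{sec:ex}
This section is not needed for the proofs above.

\subsection{The ends of the range}
For the lower end, give reward $1$ to mode $0$ and reward $0$ to the other
modes, and take $L_\rho=0$. Only the all-zero list is near-optimal at each
depth, so $\K=1$.

For the upper end, take states in $[0,1]$, $f(x,u)=\rho(x,u)=x$, $x_0=0$
and $L_f=L_\rho=1$. Every reward obtainable from $x_0$ is zero. With
$M=3$, $p=1$ and $\Delta=2$, Theorem~\ref{thm:K} gives $\K=9$. No node
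has more than three children, so $9$ is also the smallest growth bound.
The upper end printed in \cite[Thm.~4]{dwell} is $\max(4,9)^{1/2}=3$.
That bound must therefore be read as a bound on $\K^{1/\Delta}$, in which
case it is exactly \eqref{eq:range}.

\subsection{The hypothesis $\kappa=1$}
The first example satisfies the hypothesis of the rates b). No problem
with $L_\rho>0$ does. Indeed, take a step $k$ of $i_H$ with $s_k\geq1$,
and replace its interval by an adjacent one of the same length. This gives
another node $j$ at depth $H$. A sequence in $\mathbb S_{i_H}$ is within
half an interval length of each center of $j$, except at step $k$, where
it is within three halves. By Lemma~\ref{lem:lip},
\[
\vs\leq v(j)+\lambda_k+\frac12\sum_{l<D_H}\lambda_l
+\frac{\gamma^{D_H}}{1-\gamma}.
\]
So $j\in\T_H$ unless $\lambda_k>\frac12\sum_l\lambda_l$, which happens for
at most one $k$. By \eqref{eq:inv}, all but $O(1)$ of the $D_H$ steps have
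$s_k\geq1$. Hence $|\T_H|\geq D_H-O(1)\to\infty$, and $1$ is not a growth
bound. If the infimum $\K$ nevertheless equals $1$, the rates a) apply
with every $\kappa>1$.

\section{Conclusion}\label{sec:conc}
Under Assumption~\ref{ass}, we proved the correctly normalized range of
the branching factor and all four convergence rates of (S)OPHIS$\Delta$,
the latter with larger exponents. For $L_\rho>0$, everything we need about
the shape of the tree comes from the invariant \eqref{eq:inv}. In that
case the worst-case growth per level is $M$, whatever the dwell time and
the number of modes.

\end{document}
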